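# A Sharp Robustness Threshold for Energy-based Synchronization of Nearly Uniform Multi-machine Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-based controller of Arghir and Dörfler compensates the losses of a power system and lets the rotor angles descend a network potential. We show that almost global synchronization need not survive even arbitrarily small power transfers, although the potential has a single minimum and negative curvature at every other critical point. For the slow angle dynamics of $n$ machines we locate the onset of this failure. If each machine's coupling weights differ from unit all-to-all weights by at most $1-400/n$ in total, an explicit torque error is tolerated. For every $n\ge12$ divisible by four, there is a fixed network with total deviation at most $1+9/(n-4)$ on which arbitrarily small constant torque offsets create an exponentially stable pole-slipping orbit. We transfer both statements to the full-order model with nominally identical, attractively coupled machines on a complete graph, and with sufficiently large inertia and damping. Its tolerance to relative parameter errors has order exactly $1/n$ along multiples of four. We also obtain simple graphs of connectivity arbitrarily close to one on which no finite coupling strength guarantees almost global synchronization of nonidentical Kuramoto oscillators.

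## I. Introduction

This paper asks how far a multi-machine power system can be perturbed before an energy-based controller stops synchronizing it from almost every initial state.

Arghir and Dörfler [1] split the steady-state electrical torque of a first-principles model into a loss term and the gradient of a network potential. Their controller supplies the loss term. With enough damping, the angles then converge to the critical set of the potential. The design needs exact network data and schedules no power transfer, and both issues were left open. A model error or a transfer generally destroys the energy function on the torus.

Other almost global results concern one machine on an infinite bus [2], or inverters whose voltage amplitudes take part in the synchronization [3]. At constant excitation, the natural guide is the Kuramoto model. Identical oscillators synchronize almost globally when the connectivity, that is, the minimum degree divided by $n-1$, exceeds $3/4$ [4]. A recent preprint gives the sharp constant $0.6929\ldots$ [5]. A Laplacian condition number below two also suffices [6], [7]. For small frequency differences, sufficiently dense networks have a unique stable locked state [8]. With exactly uniform all-to-all coupling, almost every solution then locks [9].

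These results suggest that a well-conditioned potential should tolerate some transfer. We show that it may tolerate none, and that the first such networks appear at a distance of about one line per machine from the uniform network. The new attractor is a slow periodic orbit whose frozen Jacobian is unstable at every instant.

Several ingredients come from earlier work. The divergence and order-parameter estimates in Section V-A extend those of Ha and Ryoo, who also exhibit rotating antipodal pairs as exceptional solutions [9, Example 2.2]. Bonatti, Díaz and Pujals [10] showed that, without a dominated splitting, unstructured perturbations can equalize Floquet multipliers. Here the network is fixed and only constant torques may vary. We tune them by combining the eigenvector sign change of [11] with the Poincaré–Miranda theorem.

Sections II and III give the notation and the model. Section IV states the results and Section V proves them. Section VI gives an example with twelve machines.

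## II. Notation

We write $\alpha\beta$ quantities as complex numbers, with $j=\sqrt{-1}$. The vector of ones is $\mathbf 1$, the entrywise product is $\circ$, and $e^{j\theta}$ is taken entrywise. The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. The larger of the maximal absolute row sum and column sum is $\|\cdot\|_\ast$. This norm is submultiplicative and dominates $\|\cdot\|$.

All dynamics are considered modulo a common rotation. Thus the angles live on the quotient $\mathbb T$ of the $n$-torus, with tangent space $\mathbf 1^\perp$. For a matrix $P$, the traces $\operatorname{tr}\Lambda^kP$ of its exterior powers are, up to sign, the coefficients of its characteristic polynomial.

## III. Modelling

### A. Machine and network dynamics

The model of [1] is

$$
\begin{aligned}
\dot\theta&=\omega, & M\dot\omega&=-D\omega-\tau_e+u_m,\\
\dot\lambda_s&=-R_si_s+v, & L_r\tfrac{d}{dt}i_r&=-R_r(i_r-i_r^*),\\
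C\dot v&=-Gv-Ei_t-i_s, & L_t\tfrac{d}{dt}i_t&=-R_ti_t+E^\top v,
\end{aligned}\tag{1}
$$

where $\lambda_s=L_si_s+(L_mi_r)\circ e^{j\theta}$ and $\tau_{e,k}=-L_{m,k}i_{r,k}\operatorname{Im}(e^{-j\theta_k}i_{s,k})$. Here $E$ is the incidence matrix, and the other matrices are positive and diagonal. The equation for $i_r$ is the closed excitation loop of [1], which we take to be exact.

### B. Steady state and controller

Fix $\omega_0>0$ and set $\psi=L_mi_r^*$. With $Z_s=R_s+j\omega_0L_s$, $Z_t=R_t+j\omega_0L_t$ and $Y_c=G+j\omega_0C$, define

$$
Y_b=Y_c+EZ_t^{-1}E^\top,\qquad Y=(I+Y_bZ_s)^{-1}Y_b,\qquad g_{kl}+ja_{kl}=\omega_0\psi_k\psi_lY_{kl}.
$$

The real matrices $g$ and $a$ are symmetric. At $\omega=\omega_0\mathbf 1$ and $i_r=i_r^*$, the circuit state $z=(i_s,v,i_t)$ has a steady state $\hat z(\theta)$. Written entrywise, the decomposition in [1] of the corresponding torque is $\ell_g+\nabla\mathcal S$, where

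$$
\ell_g(\theta)_k=\sum_l g_{kl}\cos(\theta_k-\theta_l),\qquad
\mathcal S(\theta)=-\frac12\sum_{k,l}a_{kl}\cos(\theta_k-\theta_l).
$$

We apply

$$
u_m=D\omega_0\mathbf 1+\ell_{\hat g}(\theta)+p. \tag{2}
$$

The matrix $\hat g$ is computed from the controller's model of the network, and the constant vector $p$ schedules power transfers. The controller of [1] is the case $\hat g=g$, $p=0$.

### C. Slow dynamics

Let $M=\bar M/\varepsilon$ and $D=\bar D/\varepsilon$. For small $\varepsilon$, the damping condition of [1] holds. Define

$$
f=\bar D^{-1}\big(p+\ell_{\hat g}-\ell_g-\nabla\mathcal S\big).
$$

**Definition 1.** A system *synchronizes* if it has an exponentially stable equilibrium attracting Lebesgue-almost every initial state. It *slips* if it has an exponentially stable periodic orbit along which some angle difference is unbounded.

A system that slips does not synchronize, since the orbit has an open basin.

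**Lemma III.1 (Reduction).** *Fix all parameters except $\varepsilon$. There are vector fields $f_\varepsilon\to f$ in $C^1(\mathbb T)$ such that, for small $\varepsilon$, the closed loop (1), (2) synchronizes if $f_\varepsilon$ does and slips if $f_\varepsilon$ does.*

*Proof.* With $\lambda_s$ as a state, the circuit is a Hurwitz linear system driven by $(L_mi_r)\circ e^{j\theta}$ [1]. Hence $\limsup_t|\tau_e|$ is bounded independently of $\varepsilon$ and of the initial state. Therefore $\tilde\omega=\omega-\omega_0\mathbf 1$ is ultimately $O(\varepsilon)$. The error $z-\hat z(\theta)$ obeys Hurwitz dynamics with input $O(|\tilde\omega|)$ plus a decaying term, so it is also ultimately $O(\varepsilon)$.

Use the coordinates

$$
\Theta=\theta+\bar D^{-1}\bar M\tilde\omega\in\mathbb T,\qquad
y=\big(\tilde\omega,\ i_r-i_r^*,\ e^{-j\theta_1}(z-\hat z(\theta))\big).
$$

Then $\dot\Theta=\varepsilon\bar D^{-1}(p+\ell_{\hat g}(\theta)-\tau_e)$. At $\varepsilon=0$, the set $y=0$ consists of equilibria. Their normal linearization is block triangular with Hurwitz diagonal blocks.

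Fenichel's theorem (Appendix) gives an invariant graph $y=O(\varepsilon)$, on which $\dot\Theta=\varepsilon f_\varepsilon(\Theta)$ with $f_\varepsilon\to f$ in $C^1$. By the ultimate bounds, every solution enters the fibered neighbourhood of this graph. Exponential stability lifts from the graph to the full system. Null sets have null preimages under the fiber projection and under the integer-time maps of the flow, so almost global attraction lifts as well. ∎

## IV. Problem Formulation

### A. Angle dynamics

We first study

$$
\dot\theta_k=\sum_l a_{kl}\sin(\theta_l-\theta_k)+e_k(\theta), \tag{3}
$$

where $a$ is symmetric and the torque error $e$ is $C^1$ and rotation invariant. The distance from the unit all-to-all network is measured in lines per machine:

$$
\rho(a)=\max_k\sum_{l\ne k}|a_{kl}-1|.
$$

**Definition 2.** The potential $\mathcal S$ is *benign* if $\theta=0$ is a nondegenerate minimum on $\mathbb T$ and the Hessian has a negative eigenvalue at every other critical point. The network $a$ is *fragile* if $\mathcal S$ is benign and there are arbitrarily small constant vectors $e=p$, with $\mathbf 1^\top p=0$, for which (3) slips.

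**Theorem IV.1 (Threshold).**

*(i) Let $400/n\le\eta\le1$ and $\rho(a)\le1-\eta$. If $|e|_\infty\le\eta/400$ and $\|\partial e/\partial\theta\|\le\eta/2$ everywhere, then (3) synchronizes.*

*(ii) Let $n\ge12$ be divisible by four. There is a fragile network with positive weights and $\rho(a)\le1+9/(n-4)$. There is also one with $|a_{kl}-1|\le5/(n-4)$ for all $k\neq l$.*

Along multiples of four, the distance to the set of fragile networks is therefore $1+O(1/n)$.

**Corollary IV.2 (Dense simple graphs).** *For every $\gamma>0$ there is a simple graph of connectivity at least $1-\gamma$ with the following property. For every $K>0$ there are frequencies $p_k\in[-1,1]$ for which $\dot\theta_k=p_k+K\sum_{l\sim k}\sin(\theta_l-\theta_k)$ slips.*

### B. The full-order system

The *uniform system* has $n$ identical machines and loads, with $\bar D=I$. Every two buses are joined by a line of impedance $nZ_0$, where $Z_0$ has positive real and imaginary parts. The machine data, load data and $Z_0$ do not depend on $n$. With $\Pi=\mathbf 1\mathbf 1^\top/n$,

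$$
Y=y_0\Pi+y_1(I-\Pi),\qquad y_0=\frac1{Z_s+Y_c^{-1}},\quad y_1=\frac1{Z_s+(Y_c+Z_0^{-1})^{-1}}.
$$

Thus $a_{kl}=a_0/n$ for $k\ne l$, where $a_0=\omega_0\psi^2\operatorname{Im}(y_0-y_1)$. The coupling is *attractive* if $a_0>0$. This holds, for example, when $Z_s$ is small.

**Theorem IV.3 (Tolerance of order $1/n$).** *Suppose $a_0>0$. There are $c_1,c_2,n_0>0$, depending only on the uniform data, such that the following hold for $n\ge n_0$.*

*(i) Suppose all parameters of the plant, including $\bar M$ and $\bar D$, and of the model used for $\hat g$ are within relative error $c_1/n$ of the uniform values. If $|p|_\infty\le c_1/n$, then (1), (2) synchronizes for all sufficiently small $\varepsilon$.*

*(ii) If four divides $n$, the line resistances and inductances alone can be changed, by relative amounts at most $c_2/n$, to give a fixed network with the following properties. Its potential is benign. With $\hat g=g$, there are arbitrarily small $p$ with $\mathbf 1^\top p=0$ such that (1), (2) slips for all $\varepsilon<\varepsilon_0(p)$.*

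## V. Robustness Analysis

### A. Below the threshold

*Proof of Theorem IV.1(i).* In this proof, $f$ denotes the vector field (3). Write $\sum_ke^{j\theta_k}=re^{j\bar\theta}$ with $r\ge0$, and put $s_k=\sin(\theta_k-\bar\theta)$. Set

$$
r_0=\tfrac12\sqrt{n\eta}\ge10,\qquad b=\sqrt\eta/50.
$$

Then $|e|\le r_0b/4$.

**Step 1: (Leaving incoherence)** We have

$$
\operatorname{div}f\ge(n-r^2)-n(1-\eta)-n\eta/2=2r_0^2-r^2.
$$

This is positive on $\{r\le r_0+1\}$. The points whose forward orbits remain there form a compact, forward invariant set on which volume expands. That set is null, so almost every solution reaches $r>r_0+1$.

**Step 2: (Trapping near a collinear state)** Since $|\sin(\theta_l-\theta_k)|\le|s_k|+|s_l|$,

$$
|f+rs|\le2|s|+r_0b/4.
$$

Also $\dot r=-s^\top f$. For $r\ge r_0$ and $|s|\ge b$, it follows that $|f|\le 2r|s|$ and

$$
\dot r\ge\tfrac12r|s|^2\ge\tfrac14|s||f|. \tag{4}
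$$

Call a state *collinear* if $e^{j\theta}=\sigma\in\{\pm1\}^n$ up to rotation. Distinct collinear states are more than $2$ apart. Taking $\sigma_k$ to be the sign of $\cos(\theta_k-\bar\theta)$ gives a collinear state within distance $2|s|$ of $\theta$. Its value $r_\sigma=\sum_k\sigma_k$ satisfies $|r-r_\sigma|\le|s|^2$.

Let $V=\{r\ge r_0,\ |s|\le b\}$. By (4), a solution outside $V$ with $r\geq r_0$ increases $r$ at a definite rate until it enters $V$. Suppose it leaves $V$ near $\sigma$ and reaches distance $8b$ from $\sigma$ before returning. At distance $d\in(2b,8b]$ we have $|s|\ge d/2$. By (4), this excursion increases $r$ by at least

$$
\int_{2b}^{8b}\frac d8\,\mathrm dd=\frac{15}4b^2.
$$

Since $|r-r_\sigma|\le b^2$ in $V$, the next visit to $V$ has a strictly larger $r_\sigma$.

Consequently, a solution that reaches $r>r_0+1$ keeps $r>r_0+1-2b^2$ and makes only finitely many excursions. It eventually stays in the ball of radius $8b$ about one collinear state with $r_\sigma>r_0$.

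**Step 3: (Hyperbolicity)** At $\sigma$, the Jacobian for unit weights and $e=0$ is

$$
J_\sigma=\sigma\sigma^\top-r_\sigma\operatorname{diag}\sigma .
$$

Its eigenvalues on $\mathbf 1^\perp$ belong to $\{-r_\sigma,r_\sigma,n\}$. They all equal $-n$ if $\sigma=\mathbf 1$. Otherwise $n$ occurs.

At displacement $x$ from $\sigma$, the matrix $[\cos(\theta_k-\theta_l)]$ changes by at most $2\sqrt n|x|^2$ in norm, because $1-\cos(x_k-x_l)\le x_k^2+x_l^2$. Expanding $\cos(x_k-x_l)$ by the addition formula shows that each of its row sums changes by at most $(r_\sigma+\sqrt n)|x|^2$. On the ball, therefore,

$$
\|\partial f/\partial\theta-J_\sigma\|\le64b^2(3\sqrt n+r_\sigma)+2+\tfrac12\le0.18\,r_\sigma+\tfrac52<\tfrac12r_\sigma .
$$

Let $\Delta$ be the difference of two solutions in the ball, and set $Q=\Delta^\top\operatorname{sgn}(J_\sigma)\Delta$. Then $\dot Q\ge r_\sigma|\Delta|^2\ge r_\sigma|Q|$. Two solutions that stay in the ball forever must have $Q\le0$.

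If $\sigma\ne\mathbf 1$, the initial states of such solutions thus form a closed set meeting each line parallel to an unstable eigenvector at most once. This set is null, and so are its preimages under the flow.

If $\sigma=\mathbf 1$, the flow contracts on the ball. The ball is forward invariant, because $x^\top f\le-\frac n2|x|^2+\frac14r_0b|x|<0$ on its boundary. It therefore contains an exponentially stable equilibrium attracting all its points. ∎

### B. Signs of the Floquet coefficients

Let $H=\operatorname{blkdiag}(H_1,H_2)$ be real symmetric, let $w=(w_1,w_2)$ be a complex vector, and let $\Sigma=\operatorname{blkdiag}(I,-I)$. Let $W(\tau)$ have as its two columns the real and imaginary parts of $(w_1,e^{j\tau}w_2)$. For $c\in\mathbb R$ and $\delta>0$, consider

$$
\delta U'=(J(\tau)-cI)U,\qquad J=H+WW^\top,\qquad U(0)=I. \tag{5}
$$

Put $P=\Sigma U(\pi)$. Since $J(\tau+\pi)=\Sigma J(\tau)\Sigma$, we have $U(2\pi)=P^2$.

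**Lemma V.1 (Sign formula).** *Suppose a real number $\lambda\notin\operatorname{spec}H$ satisfies*

$$
\bar w^\top(\lambda-H)^{-1}w=2. \tag{6}
$$

*Let $H$ have $k-1$ eigenvalues above $\lambda$, of which $k_2$ belong to $H_2$. Put $F_X=w_X^\top(\lambda-H_X)^{-1}w_X$ for $X=1,2$. If $|F_1|\ne|F_2|$, then for small $\delta$,*

$$
\operatorname{sgn}\operatorname{tr}\Lambda^kP=(-1)^{k_2}\operatorname{sgn}(|F_1|-|F_2|).
$$

*The bound on $\delta$ is uniform over compact sets of data $(H,w)$ satisfying these hypotheses with the same $k$.*

*Proof.* **Step 1: (Spectral gap)** Let $\Gamma=W^\top(\lambda-H)^{-1}W$. By (6) its trace is $2$, and

$$
\Gamma-I=\frac12\begin{bmatrix}\operatorname{Re}F&\operatorname{Im}F\\ \operatorname{Im}F&-\operatorname{Re}F\end{bmatrix},\qquad F=F_1+e^{2j\tau}F_2\ne0 .
$$

Thus $\Gamma-I$ has one positive and one negative eigenvalue. Compute the inertia of

$$
\begin{bmatrix}H-\lambda&W\\W^\top&-I\end{bmatrix}
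$$

from each of its two Schur complements. This shows that $J-\lambda$ is nonsingular, with exactly $k$ positive eigenvalues, for every $\tau$.

**Step 2: (Orientation)** A continuous unit eigenvector $y(\tau)$ for the positive eigenvalue of $\Gamma-I$ has angle $\frac12\arg F$. On $[0,\pi]$, the curve $F$ has winding number $0$ if $|F_1|>|F_2|$, and $1$ otherwise. Hence

$$
y(\pi)=\operatorname{sgn}(|F_1|-|F_2|)\,y(0).
$$

Put $h=(\lambda-H)^{-1}Wy$, and let $V_+$ be the spectral subspace of $H$ above $\lambda$. For $u=u_++th$ with $u_+\in V_+$, the inequality $|W^\top u|^2\ge2t\,y^\top W^\top u-t^2$ gives

$$
u^\top(J-\lambda)u\ge u_+^\top(H-\lambda)u_++t^2y^\top(\Gamma-I)y .
$$

The right side is positive unless $(u_+,t)=0$. So $V_++\mathbb Rh$ has dimension $k$ and projects isomorphically onto the positive spectral subspace of $J-\lambda$.

Let $\Omega(\tau)$ be the unit $k$-vector of that spectral subspace, oriented by projecting a fixed basis of $V_+$ followed by $h(\tau)$. The determinant of $\Sigma$ on $V_+$ is $(-1)^{k_2}$, and $\Sigma W(\pi)=W(0)$. Therefore

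$$
(\Lambda^k\Sigma)\,\Omega(\pi)=(-1)^{k_2}\operatorname{sgn}(|F_1|-|F_2|)\,\Omega(0). \tag{7}
$$

**Step 3: (Slow passage)** The generator induced by $J-cI$ on $k$-vectors is symmetric. Its top eigenvalue is simple, with eigenvector $\Omega$ and gap at least some $\gamma>0$. Subtracting this eigenvalue multiplies $\Lambda^kU$ by a positive scalar.

For a solution $\xi$ of the resulting equation, $|\xi|$ is nonincreasing. Its component $\xi_\perp$ orthogonal to $\Omega$ satisfies

$$
|\xi_\perp|'\le-(\gamma/\delta)|\xi_\perp|+|\Omega'||\xi|,\qquad
\langle\Omega,\xi\rangle'=\langle\Omega',\xi_\perp\rangle .
$$

Thus $\Lambda^kU(\pi)$ is a positive multiple of $\Omega(\pi)\Omega(0)^\top+O(\delta)$. Multiplying by $\Lambda^k\Sigma$, taking the trace and using (7) proves the formula. The gap and the bound on $\Omega'$ are uniform on compact sets. ∎

### C. Construction of fragile networks

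Let $n=4m$ with $m\ge3$. Divide the machines into two areas of $m$ pairs each. Label them $(k,\sigma)$, where $k$ is the pair and $\sigma=\pm1$. Choose

$$
\frac m{m-1}<c<m,\qquad \frac{c-1}{m-1}\le\kappa\le\frac cm. \tag{8}
$$

In particular, $0<\kappa<1$. In $\mathbb R^m$, put $x=(1,-1,0,\dots,0)^\top$ and $q=x\circ x$. Choose $B=\operatorname{blkdiag}(B_1,B_2)$ such that:

1. Each $B_X$ is positive semidefinite with kernel $\operatorname{span}\{\mathbf 1,x\}$.
2. The nonzero eigenvalues $d_1>\dots>d_{2m-4}$ of $B$ are simple. Their unit eigenvectors $b_i$, each viewed in its own area, satisfy $b_i^\top q\ne0$.
3. $d_1<\kappa m/2$ and $\operatorname{tr}B<(2m-2)c-2m$.

Since $q\notin\operatorname{span}\{\mathbf 1,x\}$, condition 2 holds on an open dense subset of the matrices satisfying condition 1. Condition 3 follows by scaling. In particular, $B$ can be rational and arbitrarily small.

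Define

$$
K^+=\mathbf 1\mathbf 1^\top+B-(c-\kappa m)I,\qquad K^-=\kappa\operatorname{blkdiag}(\mathbf 1\mathbf 1^\top,\mathbf 1\mathbf 1^\top),
$$

$$
a_{(k,\sigma),(l,\sigma')}=K^+_{kl}+\sigma\sigma'K^-_{kl}. \tag{9}
$$

The diagonal of $a$ has no effect on (3).

**Proposition V.2 (Zero margin).** *Every network (9) satisfying (8) and conditions 1–3 is fragile.*

*Proof.* Decompose vectors into parts that are even and odd in $\sigma$. The nonzero Laplacian eigenvalues on the even part are $n$ and $n-2d_i$. On the odd part they are $n-2c$ and $n-2(c-\kappa m)$. All lie in $[n-2c,n]\subset(n/2,n]$, so $\mathcal S$ is benign by the condition-number theorem (Appendix). It remains to construct the slipping orbits.

**Step 1: (A family of periodic orbits)** Take a small $\phi\in\mathbb R^{2m}$ and $\delta>0$. Put $\theta_k(t)=\phi_k$ in area 1 and $\theta_k(t)=\phi_k+2\delta t$ in area 2. Place machine $(k,+)$ at $\theta_k$ and machine $(k,-)$ at $\theta_k+\pi$.

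The forces from $K^+$ cancel within each pair. This motion therefore solves (3) if both machines of pair $k$, in area $X$, receive the offset

$$
p_k=2\delta(X-1)-2\kappa\sum_{l\in X}\sin(\phi_l-\phi_k). \tag{10}
$$

Subtracting the mean of $p$ does not change the dynamics on $\mathbb T$.

Write the variation of machine $(k,\sigma)$ as $\vartheta_k+\sigma u_k$. Summing the linearized forces over $\sigma'$ gives

$$
\begin{aligned}
\dot\vartheta_k&=2\sum_lK^-_{kl}\cos(\theta_l-\theta_k)(\vartheta_l-\vartheta_k),\\
\dot u_k&=2\sum_l\cos(\theta_l-\theta_k)\,(K^+_{kl}u_l-K^-_{kl}u_k).
\end{aligned}
$$

The first equation is a consensus system with positive constant weights in each area. Its only neutral directions are the common rotation and the direction along the orbit.

In the time $\tau=2\delta t$, the second equation is (5), with $w=e^{j\phi}$ and

$$
H_X=B_X\circ[\cos(\phi_k-\phi_l)]+\kappa\operatorname{diag}\Big(\sum_{l\in X}\big(1-\cos(\phi_k-\phi_l)\big)\Big).
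$$

It suffices to find arbitrarily small $(\phi,\delta)$ for which $P$ has spectral radius below one.

**Step 2: (Tuning parameters)** By conditions 2 and 3,

$$
\alpha_i=\Big(\frac{\kappa m}{2d_i}-1\Big)b_i^\top q\ne0.
$$

Let $y=(y_0,\dots,y_{2m-4})$ range over the box $[\frac12,2]\times\prod_i[0,4|\alpha_i|]$. For small $\mu>0$, set

$$
\phi=\mu(\nu_1x,\nu_2x)+\mu^2\sum_{i\ge1}y_ib_i,\qquad \nu_1=y_0,\quad\nu_2=1 .
$$

All estimates as $\mu\to0$ below are uniform on the box.

We have $H_X=B_X+O(\mu^2)$. Using $B_X\mathbf 1=B_Xx=0$ and $\mathbf 1^\top x=0$, Taylor expansion gives

$$
\begin{aligned}
H_X\mathbf 1&=\mu^2\nu_X^2\big(\tfrac{\kappa m}2q-\tfrac12B_Xq+\kappa\mathbf 1\big)+O(\mu^3),\\
B_Xw_X&=\mu^2\Big(j\sum_{i\in X}d_iy_ib_i-\tfrac12\nu_X^2B_Xq\Big)+O(\mu^3),
\end{aligned}
$$

where $i\in X$ means that $b_i$ is supported in area $X$. Since $H_Xw_X=H_X\mathbf 1+B_Xw_X+O(\mu^3)$,

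$$
H_Xw_X=\mu^2\Big[j\sum_{i\in X}d_iy_ib_i+\nu_X^2\big(\tfrac{\kappa m}2q-B_Xq+\kappa\mathbf 1\big)\Big]+O(\mu^3). \tag{11}
$$

Let $(\tilde d_i,\tilde b_i)=(d_i,b_i)+O(\mu^2)$ be the corresponding eigenpair of $H$, and put $\beta_i=\tilde b_i^\top w$. Multiplying (11) by $\tilde b_i^\top$ yields

$$
\beta_i=\mu^2(\alpha_i\nu_X^2+jy_i)+O(\mu^3)\ne0. \tag{12}
$$

The other four eigenvalues of $H$ tend to zero.

**Step 3: (The first coefficient)** Near $\lambda=m$, the left side of (6) tends to $2m/\lambda$. So (6) has a root $\lambda\to m$, lying above the spectrum of $H$.

Now $w_X^\top w_X=m-4\mu^2\nu_X^2+O(\mu^3)$, and (11) gives $\mathbf 1^\top H_Xw_X=2\kappa m\mu^2\nu_X^2+O(\mu^3)$. Thus

$$
F_X=\frac{w_X^\top w_X}\lambda+\frac{\mathbf 1^\top H_Xw_X}{\lambda^2}+O(\mu^3)
=\frac m\lambda-\frac{2\mu^2\nu_X^2(2\lambda-\kappa m)}{\lambda^2}+O(\mu^3).
$$

Since $\kappa<1$, the difference $|F_1|-|F_2|$ is positive on the face $y_0=\frac12$ and negative on the face $y_0=2$. Lemma V.1 applies on these faces with $k=1$.

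**Step 4: (The next $2m-4$ coefficients)** Fix $i\ge1$. Let $X$ be its area and $X'$ the other area, and put $\gamma=m/d_i>1$. On a fixed small neighbourhood of $d_i$, equation (6) reads

$$
\frac{|\beta_i|^2}{\lambda-\tilde d_i}+\frac{2m}\lambda+o(1)=2 .
$$

Since $0\ne\beta_i\to0$, there is a root $\lambda<\tilde d_i$ with $\lambda\to d_i$. At this root, the first term tends to $-2(\gamma-1)$. Exactly $i$ eigenvalues of $H$ lie above the root, and the number belonging to $H_2$ is independent of $y$.

With $\chi=\arg\beta_i$,

$$
F_X=\gamma-2(\gamma-1)e^{2j\chi}+o(1),\qquad F_{X'}=\gamma+o(1).
$$

Consequently,

$$
|F_X|^2-|F_{X'}|^2=4(\gamma-1)(2\gamma\sin^2\chi-1)+o(1).
$$

On the face $y_i=0$, (12) gives $\sin\chi\to0$, so this expression is negative. On the face $y_i=4|\alpha_i|$, it gives $\sin^2\chi\ge\frac12-o(1)$, so the expression is positive. Lemma V.1 applies on these faces with $k=i+1$.

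**Step 5: (Placing the multipliers)** Fix a small $\mu$. By Steps 3 and 4, for all small $\delta$ and each $i=0,\dots,2m-4$, the function $\operatorname{tr}\Lambda^{i+1}P$ has opposite signs on the two faces normal to $y_i$. The Poincaré–Miranda theorem gives a point of the box where

$$
\operatorname{tr}\Lambda^kP=0,\qquad k=1,\dots,2m-3 .
$$

Now let $k\ge2m-2$. Since $\operatorname{tr}WW^\top=2m$, the sum of the $k$ largest eigenvalues of $J-cI$ is at most

$$
2m+\operatorname{tr}B-(2m-2)c+O(\mu^2),
$$

which is negative by condition 3. Hence $\|\Lambda^kP\|\to0$ as $\delta\to0$, uniformly on the box.

At the selected points, all nonleading coefficients of the characteristic polynomial of $P$ thus tend to zero. So does its spectral radius, and the orbit is exponentially stable for small $\delta$. Finally, (10) gives $p=O(\mu+\delta)$, while the network depends on neither parameter. ∎

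*Proof of Theorem IV.1(ii).* The weights (9) are:

- $1$ between the areas;
- $1+B_{kl}\pm\kappa$ between different pairs of one area;
- $1-c+(m-1)\kappa+B_{kk}$ within a pair.

Take $c$ close to $m/(m-1)$ and $B$ small. For $\kappa=(c-1)/(m-1)$, the weight within a pair is $B_{kk}$. It is positive because no coordinate vector lies in $\operatorname{span}\{\mathbf 1,x\}$. Then $\rho(a)$ is arbitrarily close to $1+2/(m-1)=1+8/(n-4)$.

For $\kappa=c/m$, the largest deviation of a weight from one is arbitrarily close to $1/(m-1)=4/(n-4)$. ∎

*Proof of Corollary IV.2.* We replace vertices by cliques, as in [12]. Take a rational network (9) with $\kappa=c/m$, with $B$ small, and with its smallest weight at least $1-\gamma$ times its largest weight $\bar a$. Along the orbits above, the sum of $a\cos(\text{angle difference})$ over the neighbours of $(k,\sigma)$ is $2c-1-\kappa-B_{kk}+O(\mu^2)>0$.

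Replace each machine by a clique of size $N$, chosen so that every $Na_{kl}/\bar a$ is an integer. Join two cliques by a regular bipartite graph of the corresponding degree $Na_{kl}/\bar a$, with nontrivial singular values $o(N)$. Random circulants with a connection set of this size have that property, by Hoeffding's inequality for their Fourier coefficients.

States constant on cliques form an invariant set, with dynamics (3) for the weights $Na/\bar a$. Vectors summing to zero on every clique form an invariant complement for the linearization. There the clique Laplacians contribute $-NI$, the remaining diagonal terms are negative, and the off-diagonal blocks have total norm $o(N)$.

One sufficiently large $N$ therefore makes all these orbits exponentially stable on the same graph. Their offsets are arbitrarily small, and rescaling time gives any prescribed $K$. ∎

### D. Return to the power system

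*Proof of Theorem IV.3.* Implied constants in this proof are independent of $n$. In the uniform system, $Y_b$, $I+Y_bZ_s$ and its inverse are combinations of $I$ and $\Pi$ with coefficients independent of $n$. Their $\|\cdot\|_\ast$ norms are $O(1)$.

**Step 1: (Small errors)** Relative errors of size $c_1/n$ change $Y_b$ and $Z_s$ by $O(c_1/n)$ in $\|\cdot\|_\ast$. By a Neumann series, the same holds for $Y$, and hence for $a$, $g$ and $\hat g$.

The field $(n/a_0)f$ has the form (3), with weights $na/a_0$ and

$$
e=\frac n{a_0}\Big[\bar D^{-1}(p+\ell_{\hat g}-\ell_g)+(I-\bar D^{-1})\nabla\mathcal S\Big].
$$

Thus $\rho(na/a_0)$, $|e|_\infty$ and $\|\partial e/\partial\theta\|$ are $O(c_1)$. For small $c_1$ and $n\ge800$, they satisfy the bounds of Theorem IV.1(i) strictly, with $\eta=\frac12$. The bounds then also hold for $(n/a_0)f_\varepsilon$ when $\varepsilon$ is small. Lemma III.1 proves (i).

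**Step 2: (Realizing a fragile network)** Take the second network of Theorem IV.1(ii), including its diagonal from (9), and write it as $\mathbf 1\mathbf 1^\top+A$. Then $A$ is symmetric, its entries are $O(1/n)$, and $A\mathbf 1=0$. Set

$$
Y'=Y+\frac{ja_0}{n\omega_0\psi^2}A,\qquad Y_b'=Y'(I-Z_sY')^{-1}.
$$

Since $(I-Z_sY)^{-1}=I+Z_sY_b$ and $\|Y'-Y\|_\ast=O(1/n)$, the inverse exists for large $n$ and has $\|\cdot\|_\ast$ norm $O(1)$. Moreover,

$$
Y_b'-Y_b=(I-Z_sY')^{-1}(Y'-Y)(I-Z_sY)^{-1}.
$$

This matrix is symmetric, annihilates $\mathbf 1$, and has entries $O(n^{-2})$. It is therefore realized by changing each line admittance $1/(nZ_0)$ by $O(n^{-2})$. The line resistances and inductances change by relative amounts $O(1/n)$ and remain positive.

The new network has equivalent admittance $Y'$, so its off-diagonal weights are $a_0/n$ times the fragile ones. With $\hat g=g$, the field $f$ slips for a sequence of offsets tending to zero. For each of them, the stable orbit persists for $f_\varepsilon$ when $\varepsilon$ is small. Lemma III.1 proves (ii). ∎

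**Remark 1 (Scope).** Each slipping orbit is hyperbolic, so it persists on an open set of parameters, including asymmetric ones. The proof does not estimate the size of that set or of the basin, and both may be extremely small. In the full-order statement, the required inertia and damping depend on $p$.

## VI. An Example

Take $m=3$, $c=1.8$ and $\kappa=0.6$. With $h=(1,1,-2)^\top$, let $B_X=(X/100)\,hh^\top$. This gives twelve machines with unit weights between the areas and weights

$$
1+\frac{X}{100}h_kh_l+0.6\,\sigma\sigma'
$$

inside area $X$. Here $(d_1,d_2)=(0.12,0.06)$ and $h^\top q=2$, so (8) and conditions 1–3 hold.

All weights are at least $0.36$, and the nonzero Laplacian eigenvalues lie in $[8.4,12]$. With zero offsets, (3) synchronizes by [7, Theorem 3.4]. By Proposition V.2, every neighbourhood of zero contains offsets for which an open set of initial states slips poles forever.

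## VII. Conclusions

A benign network potential does not make almost global synchronization robust, even with exact loss compensation. For the angle dynamics, with $n$ divisible by four, the margin for power transfers first vanishes at $1+O(1/n)$ lines per machine from uniform coupling. For heavy, strongly damped machines on a nearly uniform complete graph, this gives a parameter tolerance of order $1/n$. The arguments do not characterize fragility on general topologies, and they do not treat fixed damping as the offsets tend to zero.

## Appendix: Results Used from the Literature

**Fenichel's theorem [13, Theorem 9.1].** Consider a smooth system $\dot\Theta=\varepsilon F(\Theta,y,\varepsilon)$, $\dot y=N(\Theta,y,\varepsilon)$, with $\Theta$ in a compact manifold without boundary. Suppose $N(\Theta,0,0)=0$ and $\partial_yN(\Theta,0,0)$ is Hurwitz for every $\Theta$. For small $\varepsilon$ there is an invariant graph $y=h(\Theta,\varepsilon)$, with $h$ of class $C^2$ and $h(\cdot,0)=0$. A neighbourhood of $\{y=0\}$, independent of $\varepsilon$, projects onto the graph by a $C^1$ submersion. Each solution starting there approaches the solution through its projection at a uniform exponential rate.

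**Poincaré–Miranda theorem [14].** A continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is positive on one face normal to the $i$th coordinate and negative on the opposite face.

**Condition-number theorem [6], [7, Theorem 2.1].** Let $L=\operatorname{diag}(a\mathbf 1)-a$ be positive semidefinite, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n<2\lambda_2$. Then $\theta=0$ is the only critical point of $\mathcal S$ on $\mathbb T$ with positive semidefinite Hessian.
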